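\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\cpi}{C_{\mathsf{PI}}}
\newcommand{\NKZ}{N_{\mathrm{KZ}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
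\DeclareMathOperator{\diag}{diag}

\title{A short proof of covariance estimation\\ using Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kook and Zhang bounded the number of steps after which a Markov chain with a spectral gap estimates the covariance of a distribution satisfying a Poincar\'e inequality. Their proof relies on a matrix Bernstein inequality for Markov chains, and hence on the multivariate Golden--Thompson inequality. We give a short, self-contained proof that uses neither. The dependence between samples is handled by a one-line recursion and Lieb's concavity theorem, the same tool that is used for independent samples. The argument does not need reversibility, applies to any spectral gap, and saves logarithmic factors.
\end{abstract}

\section{Introduction}

This paper concerns the estimation of the covariance matrix $\Sigma$ of a distribution $\pi$ on $\R^d$ by Markov chain Monte Carlo (MCMC). One runs a kernel $P$ that preserves $\pi$,
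\begin{equation}\label{eq:mcmc}
X_0\sim\pi\,,\qquad X_i\sim P(\cdot\,|\,X_{i-1})\quad\text{for }i=1,\dots,N\,,
\end{equation}
and forms the empirical mean and covariance of this single trajectory,
\[
\overline X:=\frac1N\sum_{i=1}^N X_i\,,\qquad \overline\Sigma:=\frac1N\sum_{i=1}^N(X_i-\overline X)^{\otimes2}\,.
\]

Suppose that $\pi$ satisfies a \textbf{Poincar\'e inequality} with constant $\cpi(\pi)$, and that $P$ is reversible with \textbf{spectral gap} at least $0.99$. The main theorem of Kook and Zhang \cite[Theorem 8]{KZ24} states that for $\delta\in(0,d)$, with probability $1-\mathcal O(1/d)$,
\begin{equation}\label{eq:goal}
(1-\veps)\Sigma-\delta I\preceq\overline\Sigma\preceq(1+\veps)\Sigma+\delta I
\end{equation}
when $N$ is a sufficiently large constant multiple of
\begin{equation}\label{eq:NKZ}
\NKZ:=\frac{\tr\Sigma+\cpi(\pi)}{\veps\delta}\,L^2\log^2d\,,\qquad L:=\log\frac{d\max(d,\cpi(\pi)+\tr\Sigma)}{\delta}\,.
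\end{equation}
They apply this bound and its variants to isotropic rounding and to unconstrained sampling.

The difficulty lies in controlling a sum of matrices that are both dependent and noncommuting. In \cite{KZ24} this is done by the Bernstein inequality of Neeman, Shi and Ward \cite{NSW24}. That inequality rests on the multivariate Golden--Thompson inequality, proved by complex interpolation, followed by a spectral analysis of operators with complex phases on a lifted space. Independent samples require none of this, which suggests the following question.
\begin{center}
\textbf{Question:} Do the tools for independent samples already suffice to prove \eqref{eq:goal}?
\end{center}

\subsection{Results}

\paragraph{Covariance estimation via MCMC.}
We show that they do, and that they give a better bound.

\begin{thm}[Informal; see Theorem~\ref{thm:add}]
Let $\pi$ satisfy a Poincar\'e inequality, and let $P$, not necessarily reversible, have spectral gap $\lambda$. For $\veps\le1$, the bound \eqref{eq:goal} holds with probability at least $1-1/d$ once
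\[
N\gtrsim\frac{\tr\Sigma+\cpi(\pi)\log^2(2+d\tr\Sigma/\delta)}{\lambda\veps\delta}\,\log d\,.
\]
\end{thm}

This implies the theorem of Kook and Zhang (Corollary~\ref{cor:KZ}) and both of its multiplicative forms (Corollary~\ref{cor:mul}). Their statement needs one correction. It is phrased for every $\veps>0$, but its proof uses $\veps\lesssim\log d$, and it is false if $\log d$ is replaced here by any faster-growing function (Remark~\ref{rem:range}). We prove it on the whole range $\veps\lesssim\log d$.

\paragraph{What is simpler.}
The new step is Lemma~\ref{lem:trace}, which bounds $\E\tr\exp(\sum_iF(X_i))$ for a matrix-valued function $F$ by means of the recursion
\[
U\longmapsto\exp(F+\log PU)\,.
\]
Together with the expansion of one square (Lemma~\ref{lem:step}), it replaces the multivariate trace inequality and the analysis of \cite{NSW24}. The passage from concentration to \eqref{eq:goal} is also shorter than in \cite{KZ24}: it needs no preconditioner, no fourth moment and no separate estimate of the mean. The only outside result in the proof is Lieb's theorem on deterministic matrices. We recall a short proof of it in \S\ref{app:lieb}, so that the whole argument can be checked from first principles.

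\subsection{Related work}

\paragraph{Covariance estimation.}
For independent samples, see \cite{Rud99,ALPT10} and the matrix Laplace transform method of \cite{AW02,Tro12a}. Tropp brought Lieb's theorem into that method, and combined it with the conditional Jensen inequality to construct supermartingales \cite{Tro11}. Lemma~\ref{lem:trace} builds on this device. From \cite{KZ24}, which follows \cite{ALPT10}, we keep the idea of truncating the samples, and as in \cite{KZ24} we bound the discarded part by Markov's inequality. A related estimate for Markov chains with log-concave targets appears in \cite[Lemma A.10]{LPST26}; it also appeals to matrix concentration for Markov chains.

\paragraph{Concentration inequalities under dependence.}
Scalar bounds under a spectral gap are classically reduced to the operator $e^fP$ \cite{Gil98,Lez98}. Lemma~\ref{lem:step} uses the familiar splitting of a function into its constant and mean-zero parts, as in \cite{Lez98,Hea08}. Garg, Lee, Song and Srivastava \cite{GLSS18} proved the matrix Chernoff bound for expander walks by adapting the multivariate trace inequality of \cite{SBT17}, and \cite{NSW24} obtained Hoeffding and Bernstein bounds on general state spaces.

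More recently, Song \cite{Son26} sharpened the constants, Zanetti \cite{Zan26} treated inhomogeneous chains, and Kachaiev \cite{Kac26} gave a short proof of the operator estimate behind the Hoeffding bound. All three retain the multivariate trace inequality (for \cite{Son26}, see the account in \cite[\S3]{Kac26}). The martingale approach of \cite{PXZ25} invokes \cite{NSW24} on a skeleton chain. Up to constants and the dimensional prefactor, Theorem~\ref{thm:chernoff} below can be deduced from \cite{NSW24}. Our contribution is its proof, which to our knowledge is new.

\paragraph{Tails under functional inequalities.}
That a Poincar\'e inequality forces exponential tails is due to Gromov and Milman \cite{GM83}. Lemma~\ref{lem:tail} is their iteration, applied to a truncated second moment.

\subsection{Organization}
Definitions and Lieb's theorem are collected in \S\ref{sec:prelim}. The results are stated in \S\ref{sec:main} and proved in \S\ref{sec:details}. The appendices treat the range of $\veps$ (\S\ref{app:range}) and the proof of Lieb's theorem (\S\ref{app:lieb}).

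\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $\Sym^n$ be the space of real symmetric $n\times n$ matrices. As in \cite{KZ24}, $u^{\otimes2}:=uu^\T$, the symbol $\norm\cdot$ stands for the Euclidean or operator norm, and $|A|\preceq B$ abbreviates $-B\preceq A\preceq B$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. All functions are measurable. For a matrix-valued function $U$ on $\R^d$, put
\[
(PU)(x):=\int U(y)\,P(\mathrm dy\,|\,x)\,,\qquad \overline U:=\frac1N\sum_{i=1}^NU(X_i)\,.
\]
Products, exponentials and logarithms of such functions are taken pointwise in $x$. We use the inner product $\inner{U,V}_\pi:=\E_\pi\tr(U^\T V)$ and its norm $\norm\cdot_\pi$. The distribution $\pi$ has mean $\mu$ and covariance $\Sigma$. We exclude the trivial case $\Sigma=0$.

\subsection{Background}

\begin{defn}
The distribution $\pi$ satisfies a \emph{Poincar\'e inequality} with constant $\cpi(\pi)$ if every smooth $f:\R^d\to\R$ obeys
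\begin{equation}\tag{PI}\label{eq:PI}
\var_\pi f\le\cpi(\pi)\,\E_\pi[\norm{\nabla f}^2]\,.
\end{equation}
\end{defn}

\begin{defn}
A kernel $P$ that preserves $\pi$ has \emph{spectral gap} $\lambda\in(0,1]$ if $\norm{Pf}_{L^2(\pi)}\le(1-\lambda)\norm f_{L^2(\pi)}$ for every $f\in L^2(\pi)$ of mean zero.
\end{defn}

\begin{thm}[{Lieb \cite[Theorem 6]{Lie73}}]\label{thm:lieb}
For every $H\in\Sym^n$, the function $A\mapsto\tr\exp(H+\log A)$ is concave on the positive definite matrices.
\end{thm}

At $A=I$, this function has value $\tr e^H$ and derivative $B\mapsto\tr(e^HB)$. A concave function lies below its tangent, which gives the ordinary Golden--Thompson inequality
\begin{equation}\label{eq:GT}
\tr\exp(H+\log A)\le\tr(e^HA)\,.
\end{equation}

\section{Covariance estimation using dependent samples}\label{sec:main}

We work in the setting of \cite{KZ24}, without reversibility.

\begin{assumption}\label{as:markov}
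The kernel $P$ preserves $\pi$ and has spectral gap $\lambda$, and $(X_0,\dots,X_N)$ is the stationary chain \eqref{eq:mcmc}.
\end{assumption}

The spectral gap is used only through the following bound, which we prove in \S\ref{ssec:chernoff}.

\begin{thm}[Matrix Chernoff bound]\label{thm:chernoff}
Under Assumption~\ref{as:markov}, let $R>0$ and let $Y:\R^d\to\Sym^n$ satisfy $0\preceq Y\preceq RI$. Put $M:=\E_\pi Y$. For $\veps\in(0,1]$ and $\delta>0$,
\[
\Prob\bigl(|\overline Y-M|\preceq\veps M+\delta I\bigr)\ge1-2n\exp\Bigl(-\frac{\lambda\veps\delta N}{6R}\Bigr)\,.
\]
\end{thm}

\subsection{Main results}

\begin{thm}[Additive form]\label{thm:add}
Suppose that Assumption~\ref{as:markov} and \eqref{eq:PI} hold. Let $\veps,\delta>0$ and $\eta\in(0,1)$. Then $|\overline\Sigma-\Sigma|\preceq\veps\Sigma+\delta I$ with probability at least $1-\eta$, provided that
\[
N\ge\frac{384\,(\tr\Sigma+k^2\cpi(\pi))}{\lambda\,\min(\veps,1)\,\delta}\,\log\frac{4(d+1)}{\eta}\,,\qquad\text{where }k:=\Bigl\lceil\log_2\Bigl(1+\frac{32\tr\Sigma}{\eta\delta}\Bigr)\Bigr\rceil\,.
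\]
\end{thm}

In the two corollaries we take $d\ge3$; in smaller dimensions a failure probability of $\mathcal O(1/d)$ asserts nothing.

\begin{cor}[{The theorem of Kook and Zhang}]\label{cor:KZ}
In the setting of Theorem~\ref{thm:add}, let $\lambda\ge0.99$, $\delta\in(0,d)$ and $0<\veps\lesssim\log d$. Then $|\overline\Sigma-\Sigma|\preceq\veps\Sigma+\delta I$ with probability at least $1-1/d$ once $N\gtrsim\NKZ$.
\end{cor}

\begin{cor}[Multiplicative forms]\label{cor:mul}
In the setting of Theorem~\ref{thm:add}, let $\veps\in(0,1)$. Each of the following holds with probability at least $1-1/d$:
\begin{align*}
\norm{\overline\Sigma-\Sigma}&\le\veps\norm\Sigma&&\text{once }N\gtrsim\frac{\tr\Sigma+\cpi(\pi)\log^2(d/\veps)}{\lambda\veps^2\norm\Sigma}\,\log d\,,\\
|\overline\Sigma-\Sigma|&\preceq\veps\Sigma&&\text{once }N\gtrsim\frac{d+\cpi(\nu)\log^2(d/\veps)}{\lambda\veps^2}\,\log d\,.
\end{align*}
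In the second line, $\Sigma$ is invertible and $\nu:=(\Sigma^{-1/2})_\#\pi$.
\end{cor}

Since $\norm\Sigma\le\tr\Sigma\le d\norm\Sigma$, these imply \cite[Theorem 9 and Corollary 10]{KZ24}.

\begin{rem}[Range of $\veps$]\label{rem:range}
The proof of \cite[Lemma 35]{KZ24} sets $c=\veps^{-1}\log d$ and treats $1+c$ as $\mathcal O(c)$, which requires $\veps\lesssim\log d$. Proposition~\ref{prop:range} shows that this threshold cannot be raised. The applications in \cite{KZ24} take $\veps<1$ and are unaffected.
\end{rem}

\paragraph{Proof sketch.}
For a scalar function $f$, the Markov property gives $\E\exp(\sum_if(X_i))=\E_\pi u_N$, where $u_0=1$ and $u_{j+1}=e^fPu_j$. For matrices we write the same step as $U_{j+1}=\exp(F+\log PU_j)$. Lieb's theorem turns the scalar identity into an inequality in the direction we need, and \eqref{eq:GT} gives $\norm{U_{j+1}}_\pi\le\norm{e^FPU_j}_\pi$. The spectral gap acts on this last norm exactly as it does for scalars. We include the tolerance $-\veps M$ in $F$, and this drift makes $e^FP$ a contraction. Theorem~\ref{thm:chernoff} follows. We then apply it once, to the truncated outer product of $(x-\mu,\sqrt{\tr\Sigma})$. Appending a constant coordinate is a standard way to estimate the mean and the second moment together.

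\section{Details for the main results}\label{sec:details}

\subsection{Matrix Chernoff bound under a spectral gap}\label{ssec:chernoff}

Assumption~\ref{as:markov} is in force throughout this subsection.

\begin{lem}\label{lem:trace}
Let $F:\R^d\to\Sym^n$ be bounded, and suppose that
\begin{equation}\label{eq:contraction}
\norm{e^FPU}_\pi\le\norm U_\pi\qquad\text{for all bounded }U:\R^d\to\Sym^n\,.
\end{equation}
Then $\E\tr\exp\bigl(\sum_{i=1}^NF(X_i)\bigr)\le n$.
\end{lem}

\begin{proof}
Define $U_0:=I$ and $U_{j+1}:=\exp(F+\log PU_j)$. With $b:=\sup\norm F$, induction gives $e^{-jb}I\preceq U_j\preceq e^{jb}I$, so these functions are well defined and bounded. By \eqref{eq:GT} and \eqref{eq:contraction},
\[
\norm{U_{j+1}}_\pi^2=\E_\pi\tr\exp(2F+2\log PU_j)\le\E_\pi\tr\bigl(e^{2F}(PU_j)^2\bigr)=\norm{e^FPU_j}_\pi^2\le\norm{U_j}_\pi^2\,.
\]
Hence $\norm{U_N}_\pi\le\norm I_\pi=\sqrt n$.

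For $0\le i\le N$, put $S_i:=\sum_{l=1}^iF(X_l)$ and $\Phi_i:=\tr\exp\bigl(S_i+\log(PU_{N-i})(X_i)\bigr)$. When $i\ge1$, the recursion says that
\[
\Phi_i=\tr\exp\bigl(S_{i-1}+\log U_{N-i+1}(X_i)\bigr)\,.
\]
Given $X_0,\dots,X_{i-1}$, the matrix $S_{i-1}$ is fixed and $U_{N-i+1}(X_i)$ has mean $(PU_{N-i+1})(X_{i-1})$. Theorem~\ref{thm:lieb} and Jensen's inequality therefore give $\E\Phi_i\le\E\Phi_{i-1}$. Since $P$ preserves $\pi$,
\[
\E\tr e^{S_N}=\E\Phi_N\le\E\Phi_0=\E_\pi\tr U_N\le\norm I_\pi\norm{U_N}_\pi\le n\,.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:step}
If $F:\R^d\to\Sym^n$ satisfies $\sup\norm F\le\lambda/3$ and $\E_\pi[F+\frac6\lambda F^2]\preceq0$, then \eqref{eq:contraction} holds.
\end{lem}

\begin{proof}
For $|s|\le1/3$ we have $0\le e^{2s}-1-2s\le3s^2$, and hence $|e^{2s}-1|\le3|s|$. Applying this to the eigenvalues of $F$, we see that $G:=e^{2F}-I$ satisfies
\[
G\preceq\lambda I\,,\qquad\E_\pi\bigl[G+\tfrac1\lambda G^2\bigr]\preceq\E_\pi\bigl[2F+\tfrac{12}\lambda F^2\bigr]\preceq0\,.
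\]
Write $PU=A+W$, where $A:=\E_\pi U$ is constant and $W:=P(U-A)$ has mean zero. The spectral gap, applied to each entry, gives $\norm W_\pi\le(1-\lambda)\norm{U-A}_\pi$. Using $2\inner{GA,W}_\pi\le\frac1\lambda\norm{GA}_\pi^2+\lambda\norm W_\pi^2$, we obtain
\begin{align*}
\norm{e^FPU}_\pi^2&=\norm A_\pi^2+\norm W_\pi^2+\inner{A,GA}_\pi+2\inner{GA,W}_\pi+\inner{W,GW}_\pi\\
&\le\norm A_\pi^2+\tr\bigl(A\,\E_\pi[G+\tfrac1\lambda G^2]\,A\bigr)+(1+2\lambda)\norm W_\pi^2\\
&\le\norm A_\pi^2+\norm{U-A}_\pi^2=\norm U_\pi^2\,,
\end{align*}
where the last inequality uses $(1+2\lambda)(1-\lambda)^2\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chernoff}]
Fix a sign, and take $F:=\theta\,(\pm(Y-M)-\veps M)$ with $\theta:=\frac{\lambda\veps}{6R}$. Then $\norm F\le2\theta R\le\lambda/3$. Since $Y^2\preceq RY$ and $\veps\le1$,
\[
\E_\pi[F^2]=\theta^2\bigl(\E_\pi[Y^2]-M^2+\veps^2M^2\bigr)\preceq\theta^2RM=-\tfrac\lambda6\,\E_\pi F\,.
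\]
So Lemmas~\ref{lem:step} and~\ref{lem:trace} give $\E\tr e^{N\overline F}\le n$. If $\pm(\overline Y-M)\preceq\veps M+\delta I$ fails, then $\overline F$ has an eigenvalue above $\theta\delta$, and $\tr e^{N\overline F}>e^{N\theta\delta}$. By Markov's inequality this has probability at most $ne^{-N\theta\delta}$. Summing over the two signs proves the claim.
\end{proof}

\subsection{Tails under Poincar\'e}

\begin{lem}\label{lem:tail}
Let $\pi$ satisfy \eqref{eq:PI}, and let $f>0$ be smooth with $\norm{\nabla f}\le1$ and $m:=\E_\pi[f^2]<\infty$. For an integer $k\ge0$ and $R:=16m+32k^2\cpi(\pi)$,
\[
\E_\pi[f^2\,\ind_{\{f^2>R\}}]\le2^{2-k}m\,.
\]
\end{lem}

\begin{proof}
Write $C:=\cpi(\pi)$ and $a(r):=\E_\pi[(f-r)_+^2]$. If $r\ge\sqrt{2m}$, then $\pi(f>r)\le1/2$, so $(\E_\pi(f-r)_+)^2\le a(r)/2$ by Cauchy--Schwarz. Consequently,
\[
a(r)\le2\var_\pi\bigl((f-r)_+\bigr)\le2C\,\pi(f>r)\,.
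\]
(Apply \eqref{eq:PI} to $\varphi\circ f$, for smooth $\varphi$ with $0\le\varphi'\le\ind_{(r,\infty)}$ tending uniformly to $(\cdot-r)_+$.) Using this at $r+2\sqrt C$, and then Markov's inequality,
\[
a(r+2\sqrt C)\le2C\,\pi(f-r>2\sqrt C)\le a(r)/2\,.
\]
Thus $a(r_k)\le2^{-k}m$ for $r_k:=\sqrt{2m}+2k\sqrt C$. Finally $R\ge4r_k^2$, so $f^2\le4(f-r_k)_+^2$ wherever $f^2>R$.
\end{proof}

\subsection{Proof details}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
The conclusion weakens as $\veps$ grows, so assume $\veps\le1$. Put $\tau:=\tr\Sigma$ and $R:=32(\tau+k^2\cpi(\pi))$, and define
\[
z(x):=(x-\mu,\sqrt\tau)\in\R^{d+1}\,,\qquad Z:=z^{\otimes2}\,,\qquad Y:=Z\,\ind_{\{\norm z^2\le R\}}\,,\qquad T:=Z-Y\,.
\]
Lemma~\ref{lem:tail} with $f=\norm z$ and $m=2\tau$ gives $\E_\pi\tr T\le2^{3-k}\tau\le\eta\delta/4$. By Markov's inequality, $\tr\overline T\le\delta/2$ with probability at least $1-\eta/2$. In that case both $\overline T$ and $\E_\pi T$ lie between $0$ and $\frac\delta2I$, so $|\overline T-\E_\pi T|\preceq\frac\delta2I$. By Theorem~\ref{thm:chernoff} and the bound on $N$, we also have $|\overline Y-\E_\pi Y|\preceq\veps\,\E_\pi Y+\frac\delta2I$ with probability at least $1-\eta/2$. Adding the two bounds, with probability at least $1-\eta$,
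\begin{equation}\label{eq:lifted}
|\overline Z-\E_\pi Z|\preceq\veps\,\E_\pi Z+\delta I\,,\qquad\text{where }\E_\pi Z=\diag(\Sigma,\tau)\,.
\end{equation}

Assume \eqref{eq:lifted}, and let $v\in\R^d$ be a unit vector. The empirical mean minimizes the empirical squared error, so
\[
v^\T\overline\Sigma v=\min_{s\in\R}\frac1N\sum_{i=1}^N\bigl(\inner{v,X_i-\mu}+s\sqrt\tau\bigr)^2=\min_{s\in\R}\,(v,s)^\T\,\overline Z\,(v,s)\,.
\]
Taking $s=0$ gives $v^\T\overline\Sigma v\le(1+\veps)\,v^\T\Sigma v+\delta$. Taking the minimizing $s$ gives
\[
v^\T\overline\Sigma v\ge(1-\veps)\,v^\T\Sigma v-\delta+s^2\bigl((1-\veps)\tau-\delta\bigr)\,.
\]
If $(1-\veps)\tau\ge\delta$, we drop the last term and obtain the required lower bound. Otherwise, since $v^\T\Sigma v\le\tau$, we have $(1-\veps)\,v^\T\Sigma v-\delta<0\le v^\T\overline\Sigma v$ directly.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:KZ}]
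Take $\eta=1/d$ in Theorem~\ref{thm:add}. Since $\delta<d$, the quantity $L$ in \eqref{eq:NKZ} is at least $\log d\ge1$. Also $d\tr\Sigma/\delta\le e^L$, so $k\lesssim L$. Lastly, $1/\min(\veps,1)\lesssim\veps^{-1}\log d$. Hence the theorem asks for $\mathcal O(\NKZ)$ samples.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mul}]
For the first bound, use Theorem~\ref{thm:add} with $(\veps/2,\,\veps\norm\Sigma/2,\,1/d)$ in place of $(\veps,\delta,\eta)$; then $k\lesssim\log(d/\veps)$. For the second, apply the first to the chain $(\Sigma^{-1/2}X_i)$. It has the same spectral gap, and its stationary law $\nu$ has covariance $I$.
\end{proof}

\section{Concluding remarks}

The two hypotheses play separate roles in this proof. The Poincar\'e inequality only sets the truncation level, and the spectral gap enters only in Lemma~\ref{lem:step}. Nothing in \S\ref{ssec:chernoff} uses the structure of $\R^d$. On a finite state space, that subsection is a proof of the matrix expander Chernoff bound of \cite{GLSS18} for real symmetric matrices, up to constants and without complex interpolation. It would be interesting to know whether the same recursion can handle the Wasserstein-contractive chains of \cite{Zan26}.

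\appendix

\section{The range of the relative error}\label{app:range}

The following example explains the condition $\veps\lesssim\log d$ in Corollary~\ref{cor:KZ}. It is not used in the proofs above.

\begin{prop}\label{prop:range}
Let $h(d)/\log d\to\infty$. For all large $d$ there are a distribution $\pi$ on $\R^d$ satisfying \eqref{eq:PI}, a reversible kernel with spectral gap $0.99$, and parameters $\veps\le h(d)$ and $\delta\in(0,d)$, such that \eqref{eq:goal} fails with probability at least $d^{-1/2-o(1)}$ whenever $N\asymp\NKZ$.
\end{prop}

\begin{proof}
Let $\pi:=\mathrm{Exp}(1)\otimes\mathcal N(0,d^{-1}I_{d-1})$, so that $\Sigma_{11}=1$ and $\tr\Sigma\le2$. The two factors have Poincar\'e constants $4$ and $1/d$, and a product has the larger of the constants of its factors \cite[Chapter 4]{BGL14}. Hence $\cpi(\pi)=4$. Let $P$ stay put with probability $0.01$, and otherwise draw a fresh sample from $\pi$. Set
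\[
w:=\min\bigl\{(h(d)/\log d)^{1/2},\,(\log d)^{1/4}\bigr\}\,,\qquad\veps:=w^2\log d\,,\qquad\delta:=w^{-1}\log^2d\,.
\]
Then $L\asymp\log d$ and $N\asymp w^{-1}\log d$, so $N\to\infty$ and $N=o(\log d)$.

Let $\xi_i$ be the first coordinate of $X_i$. Consider the event that $\xi_i\ge1+\frac12\log d$ for all $i\le N/2$, and $\xi_i\le1$ for all $i>N/2$. Each transition meets its requirement with conditional probability at least $0.01$. The event therefore has probability at least $e^{-1}d^{-1/2}100^{-N}=d^{-1/2-o(1)}$. On this event,
\[
\overline\Sigma_{11}=\frac1{N^2}\sum_{i<j}(\xi_i-\xi_j)^2\ge\frac{\lfloor N/2\rfloor\lceil N/2\rceil}{N^2}\cdot\frac{\log^2d}4\ge\frac{\log^2d}{18}\,,
\]
whereas $(1+\veps)\Sigma_{11}+\delta=o(\log^2d)$.
\end{proof}

\section{A proof of Lieb's theorem}\label{app:lieb}

The following argument is known. The joint convexity of relative entropy is obtained in the manner of \cite{PW78,LR99}. The deduction of Theorem~\ref{thm:lieb} is from \cite{Tro12b}, which builds on an argument of Carlen and Lieb.

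\begin{proof}[Proof of Theorem~\ref{thm:lieb}]
For $A,B\succ0$, let $D(B,A):=\tr(B\log B-B\log A-B+A)$. Take spectral decompositions $B=\sum_ib_iu_i^{\otimes2}$ and $A=\sum_ja_jv_j^{\otimes2}$. Taylor's formula for $s\log s$ gives
\[
D(B,A)=\sum_{i,j}\inner{u_i,v_j}^2\Bigl(b_i\log\frac{b_i}{a_j}-b_i+a_j\Bigr)=\int_0^1(1-t)\sum_{i,j}\frac{\inner{u_i,v_j}^2(b_i-a_j)^2}{tb_i+(1-t)a_j}\,\mathrm dt\,.
\]
The sum under the integral equals
\[
\max_{K\in\R^{n\times n}}\bigl\{2\tr(K^\T(B-A))-t\tr(K^\T BK)-(1-t)\tr(KAK^\T)\bigr\}\,,
\]
as one sees by writing $K=\sum_{i,j}k_{ij}u_iv_j^\T$ and maximizing over each $k_{ij}$. This is a maximum of linear functions of $(B,A)$, so $D$ is jointly convex. Moreover $D\ge0$, with equality when $B=A$. Therefore
\[
\tr e^{H+\log A}=\max_{B\succ0}\bigl\{\tr e^{H+\log A}-D(B,e^{H+\log A})\bigr\}=\max_{B\succ0}\bigl\{\tr(HB)+\tr A-D(B,A)\bigr\}\,.
\]
The last expression in braces is jointly concave in $(B,A)$, so its maximum over $B$ is concave in $A$.
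\end{proof}

\end{document}
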